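# Exponential Limits on the Interdefinability of Defeasible Logic and Logic Programming under Addition of Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study translations between the ambiguity blocking defeasible logic NDL, the ambiguity propagating logic ADL, and normal logic programs, requiring that a translation stay correct when facts are added. Theories are finite and ground, hidden atoms are allowed, and the visible atoms can be both given as facts and derived.

If only consequences are compared, NDL and ADL are polynomially interdefinable, and each has three levels. The first consists of theories with binary conflict sets or no priorities, and is polynomially equivalent to logic programming under the well-founded semantics (WFS). The second allows any conflict sets with transitive priorities, and the third allows any acyclic priorities. We characterize the size of the smallest theory at each level, up to a polynomial, by a type of circuit. We then prove that each level is exponentially more succinct than the one before.

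If refutations are compared as well, NDL is exponentially more succinct than ADL. The small NDL theories use intransitive priorities and conflict sets of three literals. The stable model semantics is exponentially more succinct than the WFS in either comparison. All of these separations are unconditional, and they hold already for monotonic consequence operations computable in polynomial time.

## 1 Introduction

The defeasible logics in Donald Nute's tradition settle conflicts between rules by means of conflict sets and priorities. We consider two of them: NDL (Nute 2003), which blocks ambiguity, and ADL (Maier and Nute 2006), which propagates it. Maier and Nute (2010) gave both a semantics modeled on the WFS for logic programs (Van Gelder et al. 1991).

Maier (2013) showed that ADL and the WFS can be translated into one another when conflict sets are minimal and there are no priorities or defeaters. He also gave a transformation removing these features from a theory of either logic. This suggests that the three formalisms are notations for the same thing, and that the additional features are only conveniences.

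Those results concern one theory at a time. A rule base, however, is written once and used with many sets of facts, and an atom derived on one occasion may be supplied on another. A system containing
$$\{bird\}\Rightarrow flies$$
may be told *bird*, or it may be told *flies*. A theory therefore defines an operation from facts to conclusions (Dix 1995). Maher (2012) proposed comparing defeasible logics by polynomial translations that remain correct under addition of facts. For the DL family of defeasible logics, he found that blocking and propagation are equivalent by this standard (Maher 2013).

We show that NDL, ADL and the WFS are far from equivalent by this standard. Call a theory *transitive* if its priority relation is transitive. Call it *simple* if it has no priorities or all of its conflict sets have at most two members. We use two families of monotonic, polynomial-time consequence operations, $Match$ and $Code$. The table gives the size needed to express them on $N$ visible atoms, where "exponential" means $2^{N^{\Omega(1)}}$.

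| | $Match$: consequences | $Match$: consequences and refutations | $Code$: consequences |
|---|---|---|---|
| Programs under the WFS; simple theories | exponential | exponential | exponential |
| Transitive NDL or ADL theories | polynomial | exponential | exponential |
| Arbitrary ADL theories | polynomial | exponential | polynomial |
| Arbitrary NDL theories | polynomial | polynomial | polynomial |
| Programs under stable models | polynomial | polynomial | polynomial |

Both operations can be expressed by large definite programs, so the differences in the table are purely differences of size.

The differences come from how well a formalism can tell what it was given from what it has derived. A program under the WFS can use the absence of a fact only if the atom is never derived. A transitive theory can use the absence of a fact and derive the atom afterwards. An intransitive NDL theory can read its facts exactly. Theorem 1 turns these observations into characterizations by circuits. The lower bounds depend on premises and conclusions sharing a vocabulary; they do not apply if facts are first renamed into separate input atoms.

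The hardest step is separating transitive from arbitrary theories. For this we build a closure operator from Reed–Solomon codes and an expanding graph. List decoding makes it easy to compute, and a sunflower argument makes it hard for transitive theories.

Sections 2 and 3 review the formalisms, and Section 4 introduces the operators used in the proofs. Sections 5 and 6 translate theories into circuits and back. Section 7 proves the separations, and Section 8 treats stable models. A discussion of related work follows. Two appendices prove the combinatorial lemmas needed for $Code$.

## 2 The WFS for normal logic programs

All programs and theories in this paper are finite and ground. A normal program $\Pi$ is a set of rules
$$a\leftarrow b_1,\ldots,b_i,{\sim}c_1,\ldots,{\sim}c_j .$$
For a set $S$ of atoms, delete each rule having some $c_l\in S$, and delete the default literals of the other rules. The least set closed under the resulting rules is $\gamma_\Pi(S)$. The fixpoints of $\gamma_\Pi$ are the *stable models* of $\Pi$ (Gelfond and Lifschitz 1988).

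**Definition 1.** Let $\lambda$ and $\mu$ be antimonotone operators on the subsets of a finite set. Then $wf(\lambda,\mu)$ is the pair $(T,M)$ in which $T$ is the least fixpoint of $\lambda\circ\mu$ and $M=\mu(T)$.

If $(T,M)=wf(\gamma_\Pi,\gamma_\Pi)$, then the well-founded atoms of $\Pi$ are those in $T$, and the unfounded atoms are those outside $M$ (Van Gelder 1993).

**Lemma 1.** *Let $(T,M)=wf(\lambda,\mu)$.*

1. *If $\lambda(M')\subseteq T'$ and $M'\subseteq\mu(T')$, then $T\subseteq T'$ and $M'\subseteq M$.*
2. *If $\lambda(X)\subseteq\mu(X)$ for all $X$, then $T\subseteq M$.*

*Proof.* In part 1, $\lambda(\mu(T'))\subseteq\lambda(M')\subseteq T'$. So $T\subseteq T'$, and then $M'\subseteq\mu(T')\subseteq M$. For part 2, apply part 1 with $T'=M$ and $M'=T$. □

## 3 Defeasible logic

We use the definitions of Maier (2013). A *defeasible theory* is a triple $D=\langle R,C,\prec\rangle$.

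- $R$ contains strict rules $A\rightarrow p$, defeasible rules $A\Rightarrow p$, and defeaters $A\rightsquigarrow p$, where $A$ is a set of literals and $p$ is a literal.
- $C$ is a family of sets of literals, the *conflict sets*. It contains $\{p,\neg p\}$ for every atom $p$. It need not be closed under the strict rules.
- $\prec$ is an acyclic relation on the non-strict rules.

We write $Lit(D)$ for the literals of $D$, $R[p]$ for the rules with head $p$, and $C[p]$ for the conflict sets containing $p$. When describing a theory we omit the conflict sets $\{p,\neg p\}$.

A rule $s$ *counts against* a rule $r$ in NDL if $s\not\prec r$. It does so in ADL if $s$ is strict or $r\prec s$. The ADL condition implies the NDL condition.

**Definition 2.** Let $\mathcal T,\mathcal U\subseteq Lit(D)$.

1. A literal $p$ is an *immediate consequence* of $\langle\mathcal T,\mathcal U\rangle$ if some $r\in R[p]$ has $body(r)\subseteq\mathcal T$, and either
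   - $r$ is strict, or
   - $r$ is defeasible and every $c\in C[p]$ has a member $q\ne p$ such that each $s\in R[q]$ satisfies $s\prec r$ or $body(s)\cap\mathcal U\ne\varnothing$.
2. A set $S$ is *unfounded* with respect to $\langle\mathcal T,\mathcal U\rangle$ if, for every strict or defeasible rule $r$ with head $p\in S$, either
   - $body(r)$ meets $\mathcal U\cup S$, or
   - $r$ is defeasible and, for some $c\in C[p]$, each $q\in c-\{p\}$ has a rule with body in $\mathcal T$ that counts against $r$.

The operator $W_D$ sends $\langle\mathcal T,\mathcal U\rangle$ to the pair formed by its immediate consequences and its greatest unfounded set. The *well-founded model* of $D$ is the least fixpoint of $W_D$. Its components are the *consequences* of $D$ and the literals *refuted* by $D$.

Fix a set $V$ of atoms of $D$, the *visible* atoms. All other atoms are *hidden*. For $F\subseteq V$, the theory $D+F$ is $D$ together with the facts $\varnothing\rightarrow p$ for $p\in F$. The program $\Pi+F$ is defined in the same way.

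An *inference operation* is a map $Cn:2^V\to2^V$ with $F\subseteq Cn(F)$. It is a *closure operator* if it is also monotone and idempotent. It is *cumulative* if $F\subseteq G\subseteq Cn(F)$ implies $Cn(G)=Cn(F)$. Here the inclusion $Cn(G)\subseteq Cn(F)$ is called *Cut*, and the reverse inclusion is called *Cautious Monotony*. Closure operators are cumulative.

**Definition 3.** A theory $D$ *defines* $Cn$ if, for every $F\subseteq V$, the consequences of $D+F$ in $V$ are exactly $Cn(F)$. It *decides* $Cn$ if, in addition, $D+F$ refutes every atom of $V-Cn(F)$. The same terms apply to programs under the WFS.

The *size* of a theory or program is the number of symbols needed to list it, including $V$, the conflict sets, and the pairs in $\prec$.

## 4 Antimonotone Operators for ADL and NDL

A fact plays two roles: it can be used in derivations, and it can obstruct conflicting rules. The following operators keep these roles apart.

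**Definition 4.** Let $r$ be a defeasible rule with head $p$, and let $F,A,X\subseteq Lit(D)$.

1. The rule $r$ is *opposed in $(A,X)$* if there is a $c\in C[p]$ such that each $q\in c-\{p\}$ either belongs to $A$ or has a rule $s$ with $body(s)\subseteq X$ and $s\not\prec r$.
2. It is *defeated in $(A,X)$* if the same holds with "$s$ counts against $r$" in place of "$s\not\prec r$".
3. $\beta(F,A,X)$ is the least superset of $F$ closed under the strict rules and the defeasible rules not opposed in $(A,X)$.
4. $\delta(F,A,X)$ is the least superset of $F$ closed under the strict rules and the defeasible rules not defeated in $(A,X)$.

Both operators increase with $F$ and decrease with $A$ and $X$. Moreover $\beta(F,A,X)\subseteq\delta(F,A,X)$, with equality in NDL.

**Lemma 2.** *Let $(T,M)=wf(\beta(F,F,\cdot),\delta(F,F,\cdot))$. The well-founded model of $D+F$ is $\langle T,Lit(D)-M\rangle$, and $T\subseteq M$.*

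*Proof.* Let $\langle\mathcal T,\mathcal U\rangle$ be the well-founded model, and put $M'=Lit(D)-\mathcal U$. For $D+F$, the two conditions on defeasible rules in Definition 2 say "not opposed in $(F,M')$" and "defeated in $(F,\mathcal T)$". Since $\mathcal T$ contains its immediate consequences, $\beta(F,F,M')\subseteq\mathcal T$. The complement of $\delta(F,F,\mathcal T)$ is unfounded, so $M'\subseteq\delta(F,F,\mathcal T)$. By Lemma 1, $T\subseteq\mathcal T$ and $M'\subseteq M$.

Conversely, let $I=\langle T,Lit(D)-M\rangle$. Its immediate consequences lie in $T=\beta(F,F,M)$. Suppose that a set $S$ unfounded with respect to $I$ meets $M=\delta(F,F,T)$. Take a member of $S\cap M$ derived as early as possible in that closure. It is a fact or the head of a strict or undefeated defeasible rule with body in $M-S$. This contradicts unfoundedness. So $W_{D+F}(I)$ is contained in $I$ componentwise, and hence so is the least fixpoint.

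The inclusion $T\subseteq M$ follows from Lemma 1(2). □

We call $(T,M)$ the *pair of $D+F$*.

We will allow ${\sim}b$ in the bodies of rules of a theory. It abbreviates a fresh atom $n_b$, governed only by the unprioritized rules $\varnothing\Rightarrow n_b$ and $\{b\}\rightarrow\neg n_b$. Each of $\beta(F,F,X)$ and $\delta(F,F,X)$ contains $n_b$ exactly when $b\notin X$.

In particular, if the rules of a program $\Pi$ are read as strict rules, both operators agree with $\gamma_{\Pi+F}$ on the atoms of $\Pi$. Every program can therefore be regarded as a simple theory of either logic.

The next lemma says that, in a transitive or simple theory, the final pair is undisturbed if all consequences obstruct rules as facts do.

**Lemma 3.** *Let $D$ be transitive or simple, and let $(T,M)$ be the pair of $D+F$. Then $\beta(F,T,M)=T$ and $\delta(F,T,T)=M$.*

*Proof.* Call a rule *live* if its body lies in $M$. Say that a literal $q$ is *below* $r$ if $q\notin F$ and every live rule $s$ for $q$ satisfies $s\prec r$. Note that if $\prec$ is nonempty and some conflict set has three or more members, then $D$ is transitive.

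*Claim.* Let $r$ be a live defeasible rule for $p$ that is not opposed in $(F,M)$. Then every $c\in C[p]$ has a member other than $p$ that is below $r$ and outside $T$.

We use induction along $\prec$. Some $q\in c-\{p\}$ is below $r$, and we are done unless $q\in T$. In that case $q$ is derived in $\beta(F,F,M)$ by a rule $s$. This rule is live, so $s\prec r$. It is therefore defeasible and not opposed in $(F,M)$. By induction, some $q'\in c-\{q\}$ is below $s$ and outside $T$. If $q'=p$, then $r\prec s\prec r$, which is impossible. So $c$ has at least three members, $D$ is transitive, and $q'$ is below $r$. This proves the claim.

By the claim, no defeasible rule used to derive $T$ is opposed in $(T,M)$. Hence $\beta(F,T,M)=T$.

For the second equation, let $r$ be a live defeasible rule for $p$ that is defeated in $(T,T)$ through $c$. It suffices to show that $r$ is defeated in $(F,T)$. Take $q\in c-\{p\}$ with $q\in T-F$, and let $s$ derive $q$ in $\beta(F,F,M)$. Then $body(s)\subseteq T$, and we show that $s$ counts against $r$.

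This is clear if $s$ is strict. Otherwise the claim gives a $q'\in c-\{q\}$ below $s$ and outside $T$. There are two cases.

1. If $q'=p$, then $r\prec s$, and $s$ counts against $r$ in both logics.
2. If $q'\ne p$, then $q'$ has a rule $s'$ with body in $T$ that counts against $r$. This rule is live, so $s'\prec s$. Thus $s'$ is not strict and $D$ is transitive. In ADL we get $r\prec s'\prec s$, so $r\prec s$. In NDL, $s\prec r$ would give $s'\prec r$, so $s\not\prec r$. □

## 5 Translating Defeasible Theories into Circuits

A *monotone circuit* is an acyclic circuit of binary AND and OR gates and constants. Exchanging AND with OR and 0 with 1 gives its *dual*, which computes the negated outputs from the negated inputs. We write $[\,\cdot\,]$ for the truth value of a statement.

**Definition 5.** A *circuit over $V$* is a monotone circuit with inputs $[p\in X]$ and $[p\notin Y]$ for $p\in V$, and one output for each atom of $V$. It computes a set $\varphi(X,Y)\subseteq V$ that increases with $X$ and decreases with $Y$. For an inference operation $Cn$, it has

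- *type 0* if $\varphi(F,F)=Cn(F)$ for all $F$;
- *type 1* if $\varphi(Cn(F),F)\subseteq Cn(F)\subseteq\varphi(F,F)$ for all $F$;
- *type 2* if $\varphi(Cn(F),F)\subseteq Cn(F)\subseteq\varphi(F,Cn(F))$ for all $F$.

Since $\varphi(F,Cn(F))\subseteq\varphi(F,F)\subseteq\varphi(Cn(F),F)$, type 2 implies type 1, and type 1 implies type 0. A type 0 circuit is an ordinary circuit for $Cn$ with its negations moved to the inputs. So every polynomial-time family of operations has type 0 circuits of polynomial size.

**Lemma 4.** *Let $(T,M)=wf(\beta(F_1,A_1,\cdot),\delta(F_2,A_2,\cdot))$. From $D$ one can build in polynomial time a monotone circuit computing all bits $[p\in T]$ and $[p\notin M]$ from the bits $[p\in F_1]$, $[p\notin A_1]$, $[p\notin F_2]$ and $[p\in A_2]$. The same holds with $\beta$ and $\delta$ exchanged.*

*Proof.* The statement that $r$ is not opposed in $(A,X)$ is a monotone formula of polynomial size in the bits $[p\notin A]$ and $[p\notin X]$. A closure is reached in at most $|Lit(D)|$ rounds. So a monotone circuit of polynomial size computes membership in $\beta(F,A,X)$ from the bits $[p\in F]$, $[p\notin A]$ and $[p\notin X]$. Its dual computes nonmembership from the complementary bits. The same is true of $\delta$. Starting from the empty set and alternating these circuits $|Lit(D)|+1$ times gives $T$ and the complement of $M$. □

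**Proposition 1.** *From an NDL or ADL theory $D$ defining $Cn$, one can build in polynomial time a type 0 circuit for $Cn$. It has type 1 if $D$ is transitive, and type 2 if $D$ is simple.*

*Proof.* Let $\varphi(X,Y)$ consist of the visible atoms in the first component of
$$wf\big(\beta(X,Y,\cdot),\ \delta(Y,X,\cdot)\big).$$
Lemma 4 provides the circuit, and it has type 0 by Lemma 2. Fix $F$, let $(T,M)$ be the pair of $D+F$, and put $G=Cn(F)=T\cap V$.

Suppose $D$ is transitive or simple. Since $F\subseteq G\subseteq T$, we have $\beta(G,F,M)=T$. Lemma 3 gives $M\subseteq\delta(F,G,T)$. By Lemma 1, $\varphi(G,F)\subseteq G$. So $\varphi$ has type 1.

Now suppose $D$ is simple, and let $(T',M')=wf(\beta(F,G,\cdot),\delta(G,F,\cdot))$. We must show $G\subseteq T'$. Since $\beta(F,G,M)\subseteq T$ and $M\subseteq\delta(G,F,T)$, Lemma 1 gives $T'\subseteq T$. Hence $\delta(F,F,T')\supseteq M\supseteq G$, and so
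$$G\subseteq M'=\delta(G,F,T')=\delta(F,F,T').$$

Let $r$ be a defeasible rule for $p$, with body in $T'$, that is not opposed in $(F,M')$. Each $c\in C[p]$ has a member $q\ne p$ outside $F$, all of whose rules with body in $M'$ are inferior to $r$.

If $q\in M'$, then $q$ is derived in $\delta(F,F,T')$ by a defeasible rule $s\prec r$. As $D$ is simple, $c=\{p,q\}$. But then $r$ defeats $s$ in $(F,T')$, a contradiction. So $q\notin M'$, and in particular $q\notin G$.

It follows that $r$ is not opposed in $(G,M')$, and so $p\in T'$. Thus $\beta(F,F,M')\subseteq T'$. Together with the displayed equation, Lemma 1 yields $T\subseteq T'$. □

## 6 Translating Circuits into Defeasible Theories

The following example shows how a transitive theory can use the absence of a fact that it later derives.

**Example 1.** Take the conflict set $\{p,a,b\}$, the priorities $1\prec2$ and $4\prec5$, and the rules

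1. $\varnothing\Rightarrow p$
2. $\varnothing\Rightarrow b$
3. $\{z\}\Rightarrow a$
4. $\varnothing\Rightarrow z$
5. $\{b\}\Rightarrow\neg z$

In both logics $b$ is a consequence, because rule 2 is superior to the only rule for $p$. Then $z$ is refuted, rule 3 is discarded, and $p$ follows. If $p$ is added as a fact, however, $b$ can be proved only after $z$ is refuted, and $z$ can be refuted only after $b$ is proved. So $b$ is no longer a consequence.

**Proposition 2.** *From a circuit $\varphi$ for $Cn$, one can build in polynomial time:*

1. *a program deciding $Cn$, if $\varphi$ has type 2;*
2. *a transitive theory defining $Cn$ in both logics, if $\varphi$ has type 1;*
3. *an NDL theory deciding $Cn$ and an ADL theory defining $Cn$, if $\varphi$ has type 0.*

*No conflict set used has more than three members.*

*Proof.* Introduce a hidden atom for each node of $\varphi$. An AND gate $g$ with inputs $g_1,g_2$ gets the rule $\{g_1,g_2\}\rightarrow g$. An OR gate gets $\{g_1\}\rightarrow g$ and $\{g_2\}\rightarrow g$. The constant 1 is a fact, and the constant 0 has no rule. Let $o_p$ be the atom of the output for $p$. To *feed* an input node with $e$ is to give it one strict rule, with body $\{e\}$.

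In each case below, $(T,M)$ is the pair obtained when $F$ is added, and $G=Cn(F)$.

**1.** Feed $[p\in X]$ with $p$ and $[p\notin Y]$ with ${\sim}p$. Add $\{o_p\}\rightarrow p$, and read the result as a program $\Pi$. The visible part of $\gamma_{\Pi+F}(S)$ is the least $Z\supseteq F$ with $\varphi(Z,S\cap V)\subseteq Z$.

Since $F\subseteq T$, we have $\varphi(G,T\cap V)\subseteq\varphi(G,F)\subseteq G$. So $M\cap V\subseteq G$, and therefore
$$T\cap V\supseteq\varphi(F,M\cap V)\supseteq\varphi(F,G)\supseteq G .$$
As $T\subseteq M$, both have visible part $G$.

**2.** For each $p\in V$, add the conflict set $\{p,a_p,b_p\}$ and
$$r_p:\{o_p\}\Rightarrow p,\qquad t_p:\varnothing\Rightarrow b_p,\qquad \{{\sim}b_p\}\rightarrow a_p,\qquad r_p\prec t_p .$$
The priority relation is transitive. Feed $[p\in X]$ with $p$ and $[p\notin Y]$ with $b_p$.

If $p\notin F$, then $t_p$ is never opposed, so $b_p\in T$. The body of the rule for $a_p$ is then outside $M$, and $r_p$ is not opposed in $(F,M)$.

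If $p\in F$, then $t_p$ is opposed in $(F,\delta(F,F,S))$ whenever $b_p\notin S$. By induction on the stages of the least fixpoint, $b_p\notin T$.

Thus $T\cap V$ is the least $Z\supseteq F$ with $\varphi(Z,F)\subseteq Z$. This set contains $\varphi(F,F)=G$, and $G$ itself satisfies the condition. So $T\cap V=G$.

**3.** For each $p\in V$, add the conflict set $\{p,a_p,b_p\}$ and
$$r_p:\{o_p\}\Rightarrow p,\qquad s_p:\varnothing\Rightarrow a_p,\qquad t_p:\varnothing\Rightarrow b_p .$$
The only priorities are $s_p\prec r_p$ and $r_p\prec t_p$. The rule $r_p$ is never opposed, because it is superior to the only rule for $a_p$. The rule $t_p$ is opposed exactly when $p\in F$. So $b_p\in T$ exactly when $p\notin F$. Feed $[p\notin Y]$ with $b_p$.

In NDL, $b_p$ is refuted when $p\in F$. Feed $[p\in X]$ with ${\sim}b_p$. Every input node is now proved or refuted according to $F$, so $T\cap V=M\cap V=G$.

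In ADL, add instead the rule $u_p:\varnothing\Rightarrow d_p$, the conflict set $\{p,a_p,d_p\}$, and the single priority $u_p\prec s_p$. The rule $r_p$ is still never opposed. It is neither strict nor superior to $u_p$, so $u_p$ is defeated exactly when $p\in F$. Feed $[p\in X]$ with ${\sim}d_p$. The input nodes in $T$ are exactly those true at $(F,F)$, and so $T\cap V=G$. □

Propositions 1 and 2, and the reading of programs as simple theories, give the following characterization.

**Theorem 1.** *Let $Cn$ be an inference operation on a finite set of atoms. Within each item below, an object of any listed kind can be converted in polynomial time into one of any other.*

1. *A type 0 circuit for $Cn$; an NDL theory defining $Cn$; an ADL theory defining $Cn$; an NDL theory deciding $Cn$.*
2. *A type 1 circuit for $Cn$; a transitive NDL theory defining $Cn$; a transitive ADL theory defining $Cn$.*
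3. *A type 2 circuit for $Cn$; a simple theory of either logic defining $Cn$; a program defining $Cn$ under the WFS; a program deciding $Cn$ under the WFS.*

One consequence is that transitive theories define exactly the inference operations satisfying Cut. If $\varphi$ has type 1 and $F\subseteq G\subseteq Cn(F)$, then $Cn(G)=\varphi(G,G)\subseteq\varphi(Cn(F),F)\subseteq Cn(F)$. Conversely, under Cut,
$$\varphi(X,Y)=\bigcup\{Cn(G)\mid Y\subseteq G\subseteq X\}$$
is computed by a type 1 circuit.

## 7 Exponential Separations

### 7.1 Logic programs and transitive theories

Let $V$ be the set of $n^2$ edges of the complete bipartite graph $K_{n,n}$. Put
$$Match_n(F)=\begin{cases}V&\text{if $F$ contains a perfect matching,}\\ F&\text{otherwise.}\end{cases}$$
This is a closure operator computable in polynomial time. It treats a perfect matching as a contradiction from which everything follows.

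We use Theorem 1 of Cavalar et al. (2025): *a monotone circuit deciding from the bits $[e\in F]$ whether $F$ contains a perfect matching has size at least $2^{n^{1/3-o(1)}}$.* A bound of this form is unaffected by a polynomial loss.

**Theorem 2.** *$Match_n$ is defined in both logics by transitive theories of polynomial size. Every program defining it under the WFS, and every simple theory defining it, has size at least $2^{n^{1/3-o(1)}}$.*

*Proof.* Since $Match_n(F)$ is always $F$ or $V$, every type 0 circuit for it has type 1. Theorem 1 gives the upper bound.

Let $\varphi$ have type 2. If $F$ contains a perfect matching, then $\varphi(F,V)=V$. Otherwise $\varphi(F,V)\subseteq\varphi(F,F)=F\ne V$. So the conjunction of the outputs of $\varphi(\cdot,V)$ is a monotone circuit for perfect matching. Theorem 1 gives the lower bound. □

### 7.2 ADL and NDL

By Theorem 1, the two logics are polynomially equivalent for consequences. Refutations separate them.

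**Theorem 3.**

1. *Every inference operation on a finite set of atoms is decided by an NDL theory. Every operation decided by an ADL theory is cumulative.*
2. *$Match_n$ is decided by NDL theories of polynomial size. Every ADL theory deciding it, and every transitive NDL theory deciding it, has size at least $2^{n^{1/3-o(1)}}$.*

*Proof.* The positive statements about NDL follow from Proposition 2.

Suppose an ADL theory decides $Cn$. Replace $\prec$ by its transitive closure, which is acyclic and at most quadratically larger. This can only enlarge $\beta$ and shrink $\delta$. By Lemmas 1 and 2, the old and new pairs satisfy
$$T\subseteq T^*\subseteq M^*\subseteq M .$$
Since $T$ and $M$ agree on $V$, the new theory also decides $Cn$. We may therefore assume in both parts that $D$ is transitive.

**1.** Let $F\subseteq G\subseteq Cn(F)$, and let $(T,M)$ and $(T_G,M_G)$ be the pairs of $D+F$ and $D+G$. We have $\beta(G,G,M)\subseteq T$, and Lemma 3 gives $M\subseteq\delta(G,G,T)$. By Lemma 1, $T_G\subseteq T$ and $M\subseteq M_G$. Intersecting with $V$ gives $Cn(G)=Cn(F)$.

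**2.** Let $D$ decide $Match_n$. For $F\subseteq V$, let $(T,M)$ be the pair of $D+F$. Consider also the pair obtained by putting the operators in the opposite order:
$$(Y,Z)=wf\big(\delta(V,F,\cdot),\ \beta(F,V,\cdot)\big).$$
By Lemma 4 and duality, a monotone circuit of size polynomial in that of $D$ computes $[V\subseteq Z]$ from the bits $[e\in F]$. We show that it recognizes perfect matchings.

For every $F$,
$$\beta(F,F,Z)\subseteq\delta(V,F,Z)=Y\qquad\text{and}\qquad Z=\beta(F,V,Y)\subseteq\delta(F,F,Y).$$
Lemma 1, applied to the operators of $D+F$, gives $Z\subseteq M$. If $F$ contains no perfect matching, then $M\cap V=F\neq V$, and so $V\not\subseteq Z$.

If $F$ contains a perfect matching, then $V\subseteq T\subseteq M$. Hence $\delta(V,F,T)=M$, and Lemma 3 gives $T\subseteq\beta(F,V,M)$. Apply Lemma 1 to the operators defining $(Y,Z)$, with $T'=M$ and $M'=T$. It gives $T\subseteq Z$, so $V\subseteq Z$. □

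### 7.3 Transitive and arbitrary priorities

A type 1 circuit may read the negations of the facts, and so it can compute any function of them. Its only difficulty is to remain correct when its positive inputs grow from $F$ to $Cn(F)$.

To exploit this, we need many sets whose closures are much larger than the sets themselves. Cumulativity forces the intervals $[F,Cn(F)]$ with different tops to be disjoint. We also need to compute the closure of every set, including those outside the chosen intervals. The following construction meets these requirements.

Let $k\ge13$ be prime, and put
$$m=k^6,\qquad d=(k-1)/2,\qquad h=2k^4 .$$
Let $\mathbb F$ be the field with $m$ elements, and let $\mathrm{tr}$ be its trace map to the field with $k$ elements. Call $u,v\in\mathbb F$ *adjacent* if $u\ne v$ and $\mathrm{tr}(uv)=1$. This graph has maximum degree at most $k^5$. Let $\mathcal P$ be the set of monic polynomials of degree $d$ over $\mathbb F$.

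**Lemma 5.**

1. *For distinct $P,P'\in\mathcal P$, there is a $t\in\mathbb F$ with $P(t)$ adjacent to $P'(t)$.*
2. *If $A,B\subseteq\mathbb F$ each have at least $h$ elements, then some member of $A$ is adjacent to some member of $B$.*

The proof is in Appendix A.

Let $V=\mathbb F\times\mathbb F$, so that $N=|V|=k^{12}$. The *row* $t$ of a set $H\subseteq V$ is $H_t=\{v\mid(t,v)\in H\}$. Define
$$H^\perp=\{(t,v)\mid v\text{ has no neighbor in }H_t\},\qquad G_P=\{(t,P(t))\mid t\in\mathbb F\}.$$
By symmetry of adjacency, $H\subseteq G_P^\perp$ if and only if $G_P\subseteq H^\perp$. By Lemma 5(1) and the absence of loops,
$$G_P\subseteq G_{P'}^\perp\quad\text{if and only if}\quad P=P'. \tag{1}$$
In particular $G_P^\perp\ne V$.

Call $H$ *heavy* if more than $m/2$ rows of $H^\perp$ have fewer than $h$ elements. Supersets of heavy sets are heavy. By Lemma 5(2), for each $t$ at least one of $H_t$ and $(H^\perp)_t$ has fewer than $h$ elements. Since $m$ is odd, a set that is not heavy has more than $m/2$ rows with fewer than $h$ elements.

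**Definition 6.** A subset of $V$ is *closed* if either

1. it is an intersection of sets $G_P^\perp$, where the empty intersection is $V$, or
2. it is not heavy and contains no $G_P$.

$Code_k(H)$ is the least closed superset of $H$.

Every subset of a set of the second kind is again of that kind. So the closed sets are closed under intersection, and $Code_k$ is a closure operator. By (1), the only closed supersets of $G_P$ are $G_P^\perp$ and $V$. Thus
$$Code_k(G_P)=G_P^\perp. \tag{2}$$

**Lemma 6.** *$Code_k$ is computable in time polynomial in $N$.*

*Proof.* We use the list decoding method of Sudan (1997). Suppose that $(m+1)/2$ rows of a set $J$ have fewer than $h$ elements each. We show how to list all $P\in\mathcal P$ with $G_P\subseteq J$.

Find a nonzero polynomial $Q(x,y)$ that vanishes on the points of $J$ in those rows, with degree at most $m/4$ in $x$ and at most $3h$ in $y$. Such a polynomial exists and can be found by linear algebra, because there are more than $3mh/4$ coefficients and fewer than $(m+1)h/2$ equations.

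If $G_P\subseteq J$, then $Q(x,P(x))$ has more than $m/2$ roots, while its degree is at most $m/4+3hd<m/2$. So $y-P(x)$ divides $Q$. Factoring $Q$ takes time polynomial in $m$ and gives at most $3h$ candidates, each of which can be checked.

If $H$ is heavy, then $Code_k(H)$ is the intersection of the sets $G_P^\perp$ with $G_P\subseteq H^\perp$. We list these using $J=H^\perp$.

If $H$ is not heavy, we use $J=H$. When $H$ contains no $G_P$, it is closed. When it contains some $G_P$, its closure is $G_P^\perp$ if $H\subseteq G_P^\perp$, and $V$ otherwise. □

**Lemma 7.** *Suppose a monotone circuit in the bits $[z\in Z]$, for $z\in V$, accepts every $G_P$ and rejects every $F$ that satisfies $F^\perp=F$ and contains no $G_P$. Then it has size $2^{\Omega(k/\log k)}$.*

The proof is in Appendix B.

**Theorem 4.** *The closure operator $Code_k$, on $N=k^{12}$ atoms, is decided by an NDL theory and defined by an ADL theory, both of size polynomial in $N$. Every transitive or simple theory of either logic defining it, and every program defining it under the WFS, has size $2^{\Omega(N^{1/12}/\log N)}$.*

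*Proof.* The upper bounds follow from Lemma 6 and Theorem 1. For the lower bounds, it suffices by Proposition 1 to bound the size of a type 1 circuit $\varphi$. Define
$$g(Z)=[\,\varphi(Z^\perp,Z)\ne V\,].$$
Each bit $[z\in Z^\perp]$ is a conjunction of bits $[z'\notin Z]$. So the negation of $g$ is computed from the bits $[z\notin Z]$ by a monotone circuit with $O(N^2)$ more gates than $\varphi$. Its dual computes $g$ from the bits $[z\in Z]$.

By (2) and the definition of type 1, $\varphi(G_P^\perp,G_P)\subseteq G_P^\perp\ne V$. Hence $g(G_P)=1$.

Now suppose $F^\perp=F$ and $F$ contains no $G_P$. By Lemma 5(2), every row of $F$ has fewer than $h$ elements, so $F$ is heavy. It lies in no $G_P^\perp$, since that would give $G_P\subseteq F^\perp=F$. Thus $\varphi(F,F)=Code_k(F)=V$, and $g(F)=0$. Lemma 7 completes the proof. □

## 8 Stable Models

The stable model semantics can also distinguish facts from conclusions, by guessing a set of facts and checking it before anything is derived. Say that $\Pi$ *stably decides* $Cn$ if, for each $F\subseteq V$, the program $\Pi+F$ has a stable model and all of its stable models have visible part $Cn(F)$.

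**Theorem 5.**

1. *From a type 0 circuit for a cumulative operation $Cn$, one can build in polynomial time a program that stably decides $Cn$. In particular, $Match_n$ and $Code_k$ are stably decided by programs of polynomial size.*
2. *If $\Pi$ stably decides $Match_n$, then the size of $\Pi$ times the number of stable models of $\Pi+V$ is at least $2^{n^{1/3-o(1)}}$.*

*Proof.* **1.** Encode the circuit as in Proposition 2, feeding $[p\in X]$ with $x_p$ and $[p\notin Y]$ with $y_p$. For each $p\in V$, add
$$x_p\leftarrow{\sim}y_p,\qquad y_p\leftarrow{\sim}x_p,\qquad e_p\leftarrow y_p,\qquad e_p\leftarrow p,$$
$$p\leftarrow ok,o_p,\qquad z\leftarrow p,{\sim}o_p,{\sim}z .$$
Finally, add one rule deriving $ok$ from all the $e_p$, and the rule $z\leftarrow{\sim}ok,{\sim}z$.

A stable model selects a set $G=\{p\mid x_p\text{ holds}\}$, and it contains $o_p$ exactly when $p\in Cn(G)$. Visible atoms outside $F$ can be derived only after $ok$, so $ok$ is derived exactly when $G\subseteq F$. The visible part is then $F\cup Cn(G)$.

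The rules for $z$ exclude precisely the choices for which $ok$ fails or $F\not\subseteq Cn(G)$. The stable models therefore correspond to the sets $G$ with $G\subseteq F\subseteq Cn(G)$. One such set is $F$, and by cumulativity each gives the visible part $Cn(G)=Cn(F)$.

**2.** Let $S_1,\ldots,S_l$ be the stable models of $\Pi+V$. We claim that $F$ contains a perfect matching exactly when $V\subseteq\gamma_{\Pi+F}(S_i)$ for some $i$.

If $F$ contains a perfect matching, any stable model of $\Pi+F$ contains $V$. It is therefore one of the $S_i$, and it witnesses the claim. Conversely, if $V\subseteq\gamma_{\Pi+F}(S_i)$, then $\gamma_{\Pi+F}(S_i)=\gamma_{\Pi+V}(S_i)=S_i$. So $S_i$ is a stable model of $\Pi+F$, and $Match_n(F)=V$.

For fixed $i$, the set $\gamma_{\Pi+F}(S_i)$ is the closure of $F$ under a fixed definite program. It is computed by a monotone circuit of size at most quadratic in that of $\Pi$. Taking the disjunction of the $l$ tests gives a monotone circuit for perfect matching. □

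Thus the advantage of stable models over the WFS on $Match_n$ requires exponentially many stable models for some set of facts, even though they all agree on the visible atoms.

## 9 Related Work

The closest work is that of Maier (2013), whose operator for NDL is $\beta(\varnothing,\varnothing,\cdot)$. The NDL case of Lemma 2 is his result. His elimination of priorities and extended conflict sets translates facts together with the other rules, so it must be redone when the facts change. Theorems 2 and 4 show that no polynomial version can be correct under addition of facts.

Maier and Nute (2010) state versions of Cut and Cautious Monotony for transitive priorities. For the definitions used here, with a conclusion added as a fact, Cut holds. Example 1 shows that this form of Cautious Monotony can fail when there are extended conflict sets. Zhang (2002) gives representation theorems for Cut and for cumulativity in default structures, and our remark after Theorem 1 is of the same kind.

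Maher (2012, 2013) developed simulation under addition of facts, and our encoding of ${\sim}b$ is a variant of one he uses. He later compared NDL and ADL with the DL family (Maher 2014). A simulation in his sense must handle every literal of the source theory, so our lower bounds apply to it. Our positive results are weaker in this respect, since they concern a chosen set of visible atoms.

The succinctness of nonmonotonic formalisms was studied by Gogic et al. (1995), Cadoli et al. (2000), and Lifschitz and Razborov (2006). The separations of nonmonotonic from classical representations in those papers rest on complexity assumptions. We know of no earlier unconditional exponential gap between the WFS and stable models with hidden atoms permitted.

Monotone circuits have been used to prove lower bounds for constraint propagation (Bessiere et al. 2009) and for hazard-free circuits (Ikenmeyer et al. 2019). Our use of them is similar in spirit. In those settings, partial information is supplied as input. Here the inputs are ordinary sets of facts, and the partial information arises during inference. Operators monotone in one argument and antimonotone in the other are familiar from approximation fixpoint theory (Denecker et al. 2000).

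Finally, graphs of polynomials were used in monotone lower bounds by Andreev (1985). Appendix B follows the approximation method of Razborov (1985), in the robust sunflower form of Rossman (2014) and Cavalar et al. (2022). The additional work here is to place such a problem inside a polynomial-time closure operator, and to use maximal independent sets as the rejected inputs.

## 10 Conclusion

When visible atoms can be both given and derived, the polynomial correspondence between defeasible logic and the WFS holds for the consequences of simple theories, in NDL as well as ADL. It fails once priorities are combined with conflict sets of three literals. Transitive priorities then give one exponential saving, and intransitive priorities give another. If refutations must also be preserved, unrestricted NDL is exponentially more succinct than unrestricted ADL.

One case remains open. Theorem 1 characterizes the size needed to decide an operation for NDL and for programs, but not for ADL. We do not know whether every ADL theory that decides an operation can be converted into a program of polynomial size deciding it.

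## Appendix A: Proof of Lemma 5

Put $\omega=e^{2\pi i/k}$. For $x\in\mathbb F$,
$$[\mathrm{tr}(x)=1]=\frac1k\sum_{j=0}^{k-1}\omega^{-j}\,\omega^{\mathrm{tr}(jx)}. \tag{3}$$

**1.** We use Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38): if $Q\in\mathbb F[x]$ has positive degree not divisible by $k$, then
$$\Big|\sum_{t\in\mathbb F}\omega^{\mathrm{tr}(Q(t))}\Big|\le(\deg Q-1)\sqrt m .$$
For $j\ne0$, the polynomial $jPP'$ has degree $k-1$. By (3), at least $k^5-k^4$ values of $t$ satisfy $\mathrm{tr}(P(t)P'(t))=1$. Fewer than $d$ values satisfy $P(t)=P'(t)$. So some $t$ gives adjacent values.

**2.** We may assume $|A|=|B|=h$. For $j\ne0$, the Cauchy–Schwarz inequality and orthogonality of characters give
$$\Big|\sum_{a\in A}\sum_{b\in B}\omega^{\mathrm{tr}(jab)}\Big|^2\le h\sum_{a\in\mathbb F}\Big|\sum_{b\in B}\omega^{\mathrm{tr}(jab)}\Big|^2=h^2m .$$
By (3), at least $h^2/k-hk^3=hk^3$ pairs in $A\times B$ satisfy $\mathrm{tr}(ab)=1$. At most $h$ of them have $a=b$. □

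## Appendix B: Proof of Lemma 7

We use the robust sunflower lemma (Alweiss et al. 2021), with the bound of Rao (2020) and Bell et al. (2021).

> There is a constant $B\ge1$ with the following property. Let $0<\theta,\varepsilon\le1/2$, and let $W$ contain each element independently with probability $\theta$. Any family of more than $(B\theta^{-1}\ln(\ell/\varepsilon))^\ell$ sets of size $\ell\ge1$ has a subfamily of two or more sets, with intersection $K$, such that with probability at least $1-\varepsilon$ some member $S$ of the subfamily satisfies $S-K\subseteq W$.

Put $\Delta=k^5$ and $\theta=1/(2\Delta)$. We may assume that $k$ is large.

**Random independent sets.** Construct a maximal independent set $I$ of a graph by repeatedly choosing a remaining vertex uniformly, putting it in $I$, and deleting it and its neighbors. If the maximum degree is at most $\Delta$, then every vertex set $A$ satisfies
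$$\Pr[I\cap A=\varnothing]\le2^{-|A|/\Delta}\le(1-\theta)^{|A|}. \tag{4}$$

The second inequality follows from $2^{-x}\le1-x/2$ on $[0,1]$. We prove the first by induction on the number $\nu$ of vertices, the case $\nu=0$ being trivial. Let $a_v$ be the number of neighbors of $v$ in $A$. Then $a_v\le\Delta$ and $\sum_v a_v\le\Delta|A|$. Conditioning on the first vertex, and using $2^x\le1+x$ on $[0,1]$, bounds the probability by
$$\frac1\nu\sum_{v\notin A}2^{-(|A|-a_v)/\Delta}\le\frac{2^{-|A|/\Delta}}{\nu}\sum_{v\notin A}\Big(1+\frac{a_v}\Delta\Big)\le2^{-|A|/\Delta}.$$

**Rejected inputs.** Let the rows of $F$ be independent copies of $I$ in our graph on $\mathbb F$. Each row is independent and maximal, so $F^\perp=F$.

By Lemma 5(2), $|I|<h$. Hence fewer than $2h$ vertices lie in $I$ with probability above $1/2$. A polynomial $P\in\mathcal P$ takes such values at no more than $2hd\le m/2$ points. So $\Pr[G_P\subseteq F]\le2^{-m/2}$, and $F$ contains some $G_P$ with probability at most $m^d2^{-m/2}\le1/4$. The circuit therefore accepts $F$ with probability at most $1/4$.

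**Terms.** A *term* is a subset of $V$ with at most one element in each row. A family of terms *accepts* a set if the set contains one of its members.

Any family of terms accepts $F$ with at least the probability that it accepts $W$. To see this, replace the rows of $W$ by those of $F$, one at a time. With the other rows fixed, acceptance is either certain or equivalent to the current row meeting some fixed set $A$. By (4), the replacement cannot lower its probability.

If $P$ is uniform in $\mathcal P$, its values at any $d$ distinct points are independent and uniform. So every term $S$ with $|S|\le d$ satisfies
$$\Pr[S\subseteq G_P]=m^{-|S|}. \tag{5}$$

**Reducing a family.** Put
$$w=\Big\lfloor\frac{k}{400B\ln k}\Big\rfloor,\qquad\varepsilon=N^{-4w}.$$
Then $2w\le d$, and
$$B\theta^{-1}\ln(2w/\varepsilon)\le98Bk^5w\ln k\le m/4 .$$
Call a family *reduced* if it has at most $(m/4)^\ell$ terms of size $\ell$ for each $\ell\ge1$.

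Suppose a family of terms of size at most $2w$ is not reduced. Apply the sunflower lemma to an overfull size, obtaining $K$. Add the term $K$ and remove all its proper supersets. Everything accepted before is still accepted. If $F$ is newly accepted, then it contains $K$ but none of the terms $S-K$ from the subfamily. By the comparison with $W$, this has probability at most $\varepsilon$.

Repeat until the family is reduced. A new term is always a subset of a current one, so no proper superset of $K$ reappears. Each $K$ is therefore used at most once, and there are at most $N^{2w}$ steps. The whole reduction newly accepts $F$ with probability at most $N^{2w}\varepsilon=N^{-2w}$.

**Approximating the circuit.** We assign to each node a reduced family of terms of size at most $w$.

- The input $[z\in Z]$ gets $\{\{z\}\}$. The constants 1 and 0 get $\{\varnothing\}$ and $\varnothing$.
- At an OR gate, take the union of the two incoming families.
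- At an AND gate, take those unions of one member from each incoming family that are terms.

At either kind of gate, reduce the resulting family and then discard its terms of size greater than $w$.

Since $G_P$ is itself a term, the unions omitted at an AND gate are never contained in it. So acceptance of $G_P$ can be lost only when terms are discarded. By (5), at a given gate this has probability at most $\sum_{\ell>w}4^{-\ell}\le4^{-w}$. Acceptance of $F$ can be gained only through reduction.

Suppose the circuit has at most $4^{w-1}$ gates. Summing the errors over its gates, the output family accepts $G_P$ with probability at least $3/4$. It accepts $F$ with probability at most
$$\tfrac14+4^{w-1}N^{-2w}\le\tfrac12 .$$
So it does not contain the empty term. But then, being reduced, it accepts $G_P$ with probability at most $\sum_{\ell\ge1}4^{-\ell}=1/3$, a contradiction.

The circuit therefore has more than $4^{w-1}=2^{\Omega(k/\log k)}$ gates. □
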